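# The Exact Limit of Efficient Mahalanobis Training for Supervised Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

*Supervised clustering learns a metric from datasets whose partitions are known. Law, Yu, Cord and Xing minimized the nonconvex risk of this task in closed form for one dataset, and left open the case of many datasets with unrelated clusters. We determine exactly how well that case can be solved in polynomial time. Suppose that some Mahalanobis metric has loss at most $\varepsilon$ and relative eigengap at least $\gamma$ on every dataset. For each fixed number of clusters $k$, we identify a function $\Phi_k(\varepsilon,\gamma)$ such that loss $\Phi_k+\eta$ is attainable in polynomial time, while average loss $\Phi_k-\eta$ is NP-hard to attain wherever $\Phi_k$ is continuous. For two classes we compute this function and find an abrupt transition. If $\gamma\le1/3$, efficient training beats random guessing when $\varepsilon<\gamma$, and doing so is NP-hard when $\varepsilon>\gamma$. We also give a convex program for training sets that contain badly clustered datasets, and prove that its approximation ratio $1+1/\gamma$ is optimal.*

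## 1. Introduction

A clustering algorithm is only as good as the distance it uses. In image segmentation, for instance, the relative weights of color, texture and position decide which pixels are grouped together. These weights are hard to set by hand, so one would like to learn them from examples.

Semi-supervised methods [16] learn from a few labeled pairs. Supervised methods [2, 7, 11, 12] receive $m$ fully partitioned datasets and seek one metric that recovers all the partitions. Bach and Jordan [2] locally optimize a nonconvex spectral criterion. Finley and Joachims [7] and Lajugie et al. [11] minimize convex large-margin surrogates. Ashtiani and Ben-David [1] bound the sample complexity of a related problem, without an efficient learner.

Law et al. [12] minimize the risk of the spectral relaxation of kmeans itself. They obtain a closed form for $m=1$, and they merge several datasets into one when the clusters can be linked across datasets. Often no such link exists, since two images need not show the same objects. The underlying question therefore remains: *when a good common metric exists, how good a metric can be found efficiently?*

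We answer this question with matching upper and lower bounds. The similarity matrices that cluster a dataset well form a nonconvex set. We prove that an efficient learner can do as well as the worst matrix in the convex hull of this set, and no better. The algorithm needs no assumption on the conditioning or the relative scales of the datasets. The lower bound holds even when the unknown metric is good on every dataset, and it assumes only $\mathrm P\ne\mathrm{NP}$.

We know of no earlier approximation threshold for this risk. The closest hardness results concern halfspaces with a small fraction of mislabeled examples [6] and quadratic optimization over Grassmannians [10]. Our main lower bound uses no mislabeled example, since small tilts of the eigenvectors suffice. Our reduction takes its subspace encoding and its decoding scheme from Guruswami et al. [9] and Briët et al. [5]. Its new part is a construction that forces metrics of every rank and scale to do no better than an average of similarity matrices.

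## 2. Preliminaries

This section recalls the model of [11, 12] and defines what we require of a good metric.

**Notation:** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The set of rank-$k$ orthogonal projectors is $\mathcal L$, and $\mathcal F$ is its convex hull. We put $C_0=I_k\oplus0$. Sizes are clear from context.

**Supervised clustering:** A training set consists of rational matrices $X_i\in\mathbb R^{n_i\times d}$, with $n_i>k$, and targets $C_i\in\mathcal L$, for $i=1,\dots,m$. For $k\ge2$ clusters, $C_i=Y_iY_i^\dagger$, where $Y_i$ is the assignment matrix. The value $k=1$ stands for the two-class model of [12, Section 4], in which $C_i=y_iy_i^\top/n_i$ with $y_i\in\{\pm1\}^{n_i}$.

**Prediction rule and risk:** A metric $M\succeq0$ gives the similarity matrix $K=XMX^\top$. A *prediction* of $K$ is a maximizer of $\langle Q,K\rangle$ over $Q\in\mathcal L$, that is, a projector onto $k$ leading eigenvectors. Let $\delta(P,Q)=k-\langle P,Q\rangle$. On $\mathcal L$ this equals $\frac12\|P-Q\|^2$ and lies in $[0,k]$. The loss and the risk are

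$$\ell(K,C)=\max_{Q\text{ a prediction of }K}\delta(Q,C),\qquad R(M)=\frac1m\sum_{i=1}^m\ell(X_iMX_i^\top,C_i).\tag{1}$$

Up to the factor $2m$, minimizing $R$ is problem (13) of [12].

**Good metrics:** Let $0<\varepsilon<k$ and $0<\gamma<1$. A nonzero matrix $K\succeq0$ is *$(\varepsilon,\gamma)$-good* for $C$ if

$$\ell(K,C)\le\varepsilon\qquad\text{and}\qquad\lambda_k(K)-\lambda_{k+1}(K)\ge\gamma\lambda_1(K).\tag{2}$$

The second condition is the usual guarantee that the prediction is stable. A training set is *$(\varepsilon,\gamma)$-good* if a single $M^*\succeq0$ makes every $X_iM^*X_i^\top$ good for $C_i$.

## 3. Thresholds and Optimization

We first treat any number of clusters. Section 4 gives explicit results for two classes. All proofs are in the appendix.

### 3.1. A general formulation

An example shows the difficulty. Let $k=1$, let the target be $e_1e_1^\top$, and set

$$K_\pm=v_\pm v_\pm^\top+(1-\gamma)e_2e_2^\top,\qquad v_\pm=\sqrt{1-\varepsilon}\,e_1\pm\sqrt\varepsilon\,e_3.\tag{3}$$

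Both matrices are $(\varepsilon,\gamma)$-good. Their mean is $\mathrm{diag}(1-\varepsilon,1-\gamma,\varepsilon)$, which has the largest possible loss as soon as $\varepsilon\ge\gamma$.

We measure the worst effect of such averaging. Let $\mathcal G$ be the compact set of $3k\times3k$ matrices with $\lambda_1=1$ that are $(\varepsilon,\gamma)$-good for $C_0$. Define

$$\Phi_k(\varepsilon,\gamma)=\sup_{\Sigma\in\operatorname{conv}\mathcal G}\ell(\Sigma,C_0).\tag{4}$$

By Carathéodory's theorem and quantifier elimination, $\Phi_k$ is semialgebraic. Its discontinuities thus lie on finitely many curves.

### 3.2. An exact threshold

Our main result says that (4) is the limit of efficient training.

**Theorem 3.1.** *Fix $k,\varepsilon,\gamma$ and $\eta>0$.*

*(a) There is a deterministic polynomial-time algorithm that, given an $(\varepsilon,\gamma)$-good training set, returns $M\succ0$ with loss at most $\Phi_k(\varepsilon,\gamma)+\eta$ on every dataset.*

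*(b) Suppose that $\Phi_k$ is continuous at $(\varepsilon,\gamma)$. It is NP-hard to distinguish $(\varepsilon,\gamma)$-good training sets from those on which every $M\succeq0$ has $R(M)\ge\Phi_k(\varepsilon,\gamma)-\eta$. This holds even for datasets with a constant number of points and clusters of equal size.*

The upper bound controls each dataset. The lower bound applies already to the average, and it does not require the learned metric to have an eigengap.

**Theorem 3.2.** *For every $k$,*

$$\min\{k,\lfloor\varepsilon/\gamma\rfloor\}\le\Phi_k(\varepsilon,\gamma)\le(1+1/\gamma)\,\varepsilon .$$

*Moreover, as $\varepsilon\to0$, with an implied constant depending only on $\gamma$,*

$$\Phi_k(\varepsilon,\gamma)=\kappa\varepsilon+O(\varepsilon^2),\qquad\kappa=\frac{(1+\gamma)^2}{4\gamma}.$$

Nontrivial training is therefore possible when $\varepsilon/k<\gamma/(1+\gamma)$, and NP-hard when $\varepsilon/k>\gamma$. In particular, without an eigengap assumption it is NP-hard to distinguish loss at most $\eta$ on every dataset from optimal risk at least $k-\eta$.

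The number $\kappa$ is the Kantorovich constant. Zamani et al. [17, Theorem 5.1] found it in a Euclidean counterpart of (4), which bounds the minimizer of a sum of smooth strongly convex functions. Here it is the optimal approximation ratio at small loss.

### 3.3. A training algorithm that tolerates outliers

A metric may work well on average and still fail on some datasets. We treat this situation under a margin condition common to all datasets. Say that $M$ has *margin $\gamma$* if the matrices $K_i=X_iMX_i^\top$ satisfy

$$\min_i\big(\lambda_k(K_i)-\lambda_{k+1}(K_i)\big)\ge\gamma\max_i\lambda_1(K_i)>0 .$$

Let $R_\gamma$ be the infimum of $R$ over these metrics. We minimize $\sum_ih(X_iMX_i^\top,C_i)$, where

$$h(K,C)=\min_{P\in\mathcal F}\,\max_{Z\in\mathcal L}\,\big[\langle K,Z-C\rangle+\delta(P,Z)+\delta(P,C)\big].\tag{5}$$

The inner maximum is an affine function plus the sum of the $k$ largest eigenvalues of $K-P$. It is jointly convex in $(K,P)$, so $h$ is convex in $K$.

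**Theorem 3.3.** *(a) This convex program yields $M$ with $R(M)\le(1+1/\gamma)R_\gamma+\eta$, in time polynomial in the input size, $\log(1/\gamma)$ and $\log(1/\eta)$. Here $k$ may be part of the input.*

*(b) Fix $k$, $\gamma$, $\eta>0$ and $0<\varepsilon<k\gamma/(1+\gamma)$. It is NP-hard to distinguish $R_\gamma\le\varepsilon$ from $\inf_{M\succeq0}R(M)\ge(1+1/\gamma)\varepsilon-\eta$.*

**Differences with earlier surrogates:** Fixing $P=C$ in (5) gives the structured hinge loss of [11], up to scaling. Minimizing over an auxiliary prediction resembles the max-min loss of Nowak-Vila et al. [13], which lacks the term $\delta(P,C)$. Ratios of order $1/\gamma$ are familiar for halfspaces, where the hinge loss is essentially optimal among convex losses [3]. Theorem 3.3 gives the exact constant for clustering, among all polynomial-time algorithms that output a metric.

### 3.4. Partitioning unseen datasets

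The same threshold governs test performance.

**Corollary 3.4.** *Fix $k,\varepsilon,\gamma,\eta$. Consider a distribution on labeled datasets with at most $n$ points and $b$-bit integer features, for which some metric is almost surely $(\varepsilon,\gamma)$-good. Run the algorithm of Theorem 3.1 on $(\mathrm{poly}(n,d,b)+\log(1/p))/\xi$ samples. With probability at least $1-p$, its output has loss at most $\Phi_k+\eta$ on all but a $\xi$ fraction of the distribution.*

*At a continuity point of $\Phi_k$, no polynomial-time learner outputs, with probability $2/3$ and for all such distributions, a metric of expected loss at most $\Phi_k-\eta$, unless $\mathrm{NP}=\mathrm{RP}$.*

## 4. The Case of Two Classes

### 4.1. An explicit threshold

Let $\omega=4\gamma/(1-\gamma)^2$. For $0\le\theta\le\pi/4$, define

$$\psi(\theta)=1-\max_{0\le\varphi\le\theta}\frac{2\cos^2(\theta-\varphi)}{1+\sqrt{1+\omega\sin^22\varphi}},\qquad\varepsilon^*=\begin{cases}\gamma,&\gamma\le1/3,\\1-\kappa/2,&\gamma\ge1/3.\end{cases}\tag{6}$$

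**Theorem 4.1.** *The function $\psi$ is continuous and increases strictly from $0$ to $\varepsilon^*$. We have*

$$\Phi_1(\varepsilon,\gamma)=\begin{cases}\sin^2\psi^{-1}(\varepsilon),&\varepsilon<\varepsilon^*,\\1,&\varepsilon\ge\varepsilon^*.\end{cases}$$

Thus $\Phi_1$ is continuous off the curve $\varepsilon=\varepsilon^*$, where it jumps from $1/2$ to $1$. For $\gamma=0.1$, efficient training multiplies small losses by $3.025$ in the worst case, and it can guarantee nothing once $\varepsilon>0.1$.

### 4.2. Hard assignments

As in [12], we partition a dataset by the signs of a leading eigenvector. Its *error* is the fraction of mislabeled points under the better of the two namings of the classes. Zero entries count as mistakes, and ties between eigenvectors are resolved in the worst way.

**Corollary 4.2.** *Fix $\varepsilon,\gamma$ and $\eta>0$. If $\varepsilon<\varepsilon^*$, then $\Phi_1<1/2$, and on good training sets one can efficiently find a metric with error at most $\Phi_1+\eta$ on every dataset. If $\varepsilon>\varepsilon^*$, it is NP-hard to distinguish good training sets from those on which every metric has average error at least $1/2-\eta$.*

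## 5. Discussion

For one dataset, the nonconvexity of (1) costs nothing [12]. For many unlinked datasets it has a precise cost, which is set by the loss and the eigengap of the best common metric. For two classes and moderate eigengaps, the boundary of efficient learning lies where these two numbers are equal.

Some limits remain. The lower bounds concern learners that output a Mahalanobis matrix, and they do not settle the discontinuity points of $\Phi_k$. For $k\ge2$ we have the characterization (4) and Theorem 3.2, but no formula like (6). Finally, Theorem 3.1(a) uses the ellipsoid method, and we make no claim about its practical speed.

# A. Appendix

Suppose that $E$ has orthonormal columns. Replacing $(K,C)$ by $(EKE^\top,ECE^\top)$ maps each prediction $Q$ to a prediction $EQE^\top$. It preserves the eigengap, preserves the loss when the eigengap is positive, and never decreases the loss. In the algorithms we may therefore append zero rows until $n_i\ge3k$. We also clear denominators, so that the $X_i$ are integer matrices.

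## A.1. Basic inequalities

Let $P$ be a prediction of $K\succeq0$. For every $Z\in\mathcal L$ we have the standard bounds (cf. [15])

$$(\lambda_k-\lambda_{k+1})\,\delta(P,Z)\le\langle K,P-Z\rangle\le\lambda_1\,\delta(P,Z).\tag{7}$$

Indeed, in an eigenbasis the middle term is $\sum_{j\le k}\lambda_j(1-Z_{jj})-\sum_{j>k}\lambda_jZ_{jj}$. In each sum the weights are nonnegative and total $\delta(P,Z)$.

Now let $Q$ be a prediction of $K$ and let $C\in\mathcal L$, in dimension at least $2k$. The theory of principal angles [14] gives orthonormal vectors $q_1,\dots,q_k,u_1,\dots,u_k$ and angles $\theta_j\in[0,\pi/2]$ as follows. The $q_j$ span the range of $Q$, and the vectors $c_j=\cos\theta_j\,q_j+\sin\theta_j\,u_j$ span the range of $C$. Hence $\delta(Q,C)=\sum_j\sin^2\theta_j$.

Let $Z(\varphi)$ project onto the span of the vectors $\cos\varphi_j\,q_j+\sin\varphi_j\,u_j$, where $|\varphi_j|\le\pi/2$. Since $u_j^\top Kq_j=0$ and $q_j^\top Kq_j\ge u_j^\top Ku_j$,

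$$\langle K,Z(\varphi)\rangle\text{ depends only on the }|\varphi_j|\text{ and is nonincreasing in each.}\tag{8}$$

**Lemma A.1.** *For $K\succeq0$ we have $\ell(K,C)\le h(K,C)$. If $\lambda_k-\lambda_{k+1}\ge1$, then $h(K,C)\le(1+\lambda_1)\,\ell(K,C)$.*

*Proof.* Let $Q$ be any prediction. Put $\chi_j=\min\{2\theta_j,\pi/2\}$ and $Z=Z(\theta-\chi)$. As $|\theta_j-\chi_j|\le\theta_j$, (8) gives $\langle K,Z-C\rangle\ge0$. The $k$ largest eigenvalues of $Z+C$ are the numbers $1+\cos\chi_j$. So every $P\in\mathcal F$ satisfies

$$\delta(P,Z)+\delta(P,C)\ge\sum_j(1-\cos\chi_j)=\sum_j\min\{2\sin^2\theta_j,1\}\ge\delta(Q,C).$$

For the second claim, let $P$ be the prediction of $K$. By (7), $\langle K,Z-P\rangle+\delta(P,Z)\le0$ for all $Z$, and $\langle K,P-C\rangle\le\lambda_1\delta(P,C)$. Substitute these in (5). □

## A.2. Proof of Theorem 3.1(a)

The scales of the matrices $X_iM^*X_i^\top$ may differ arbitrarily. We first compress them. Let $K_i^*$ be $X_iM^*X_i^\top$ divided by its largest eigenvalue. Let $n=\max_in_i$, and let $b$ bound the bit length of the entries.

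**Lemma A.2.** *For fixed $\nu>0$ there is $\rho=2^{\mathrm{poly}(n,d,b)}$ with the following property. The set $\{I\preceq M\preceq\rho I\}$ contains a Frobenius ball of radius $1$ on which $\|X_iMX_i^\top-t_iK_i^*\|\le\nu t_i$ for all $i$, for suitable numbers $t_i>0$.*

*Proof.* Add a small multiple of $I$ to $M^*$. This gives $\tilde M\succ0$ whose normalized similarity matrices are within $\nu/3$ of the $K_i^*$.

Scan all data rows, together with the standard basis vectors, in order of increasing $\tilde M$-norm. Keep each vector that is independent of those already kept. The kept vectors are the rows of an invertible matrix $B$, and have $\tilde M$-norms $0<s_1\le\dots\le s_d$. Write $B\tilde MB^\top=DND$, where $D=\mathrm{diag}(s)$ and $N\succeq0$ has unit diagonal. Write $X_i=Z_iB$. By Cramer's rule, the entries of $Z_i$ and $B^{-1}$ have magnitude at most $2^{\mathrm{poly}(d,b)}$.

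Let $l=l(i)$ index the last nonzero column of $Z_i$. Each row lies in the span of the vectors kept up to its turn. So some row of $X_i$ has $\tilde M$-norm at least $s_l$, and

$$\mu_i:=\lambda_1(X_i\tilde MX_i^\top)\ge s_l^2 .$$

For a parameter $\Lambda>1$, set $s'_1=1$ and $s'_{j+1}=s'_j\min\{\Lambda,s_{j+1}/s_j\}$. Let $D'=\mathrm{diag}(s')$ and $M'=B^{-1}D'ND'B^{-\top}$. For $j\le l$, the ratios $s_j/s_l$ and $s'_j/s'_l$ are either equal or both at most $1/\Lambda$. Hence

$$\big\|X_iM'X_i^\top/(s'_l)^2-X_i\tilde MX_i^\top/s_l^2\big\|\le2d\|Z_i\|^2/\Lambda .$$

Choose $\Lambda=2^{\mathrm{poly}(n,d,b)}$ so that this bound and $3\|X_i\|^2/\Lambda$ are both at most $\nu/3$. Put $t'_i=(s'_l/s_l)^2\mu_i\ge(s'_l)^2\ge1$. Then $\|X_iM'X_i^\top-t'_iK_i^*\|\le2\nu t'_i/3$. The unit ball centered at $\Lambda M'+2I$ has the required property, with $t_i=\Lambda t'_i$. Since $s'_d\le\Lambda^d$, the bound on $\rho$ follows. □

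**A finite list of cuts.** Let $\mathcal G'$ be the set of leading $2k\times2k$ blocks of matrices in $\mathcal G$. It is compact, and its members have trace at least $\gamma(k-\varepsilon)>0$. So the convex cone $\Gamma$ that it generates is closed.

Every nonzero $B\in\Gamma$ has $\ell(B,C_0)\le\Phi_k$. To see this, rescale $B$ to be the leading block of some $\Sigma\in\operatorname{conv}\mathcal G$. Averaging $\Sigma$ with its conjugate by $I_{2k}\oplus(-I_k)$ gives a matrix $B\oplus B'\in\operatorname{conv}\mathcal G$. For any prediction $Q$ of $B$, this matrix has a prediction $Q_1\oplus Q_2$ with $Q_1\preceq Q$. Its loss is thus at least $\delta(Q,C_0)$.

The loss is upper semicontinuous. Therefore the set

$$\mathcal B=\{B\succeq0\text{ of size }2k:\ \lambda_1(B)=1,\ \ell(B,C_0)\ge\Phi_k+\eta\}$$

is compact and disjoint from $\Gamma$. For each $B\in\mathcal B$ there is a symmetric $A$ with $\langle A,B\rangle<0$ and $\langle A,\cdot\rangle\ge0$ on $\Gamma$. Adding a small multiple of $I$ makes $\langle A,\cdot\rangle$ strictly positive on $\mathcal G'$, after which we may take $A$ rational with $\|A\|\le1$. By compactness, there are a finite set $\mathcal A$ of such matrices and $\nu>0$ with

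$$\langle A,G\rangle\ge\nu\quad(A\in\mathcal A,\ G\in\mathcal G'),\qquad\min_{A\in\mathcal A}\langle A,B\rangle\le-\nu\quad(B\in\mathcal B).\tag{9}$$

Both depend only on $k,\varepsilon,\gamma,\eta$.

Call $W\in\mathbb R^{n_i\times2k}$ a *frame* if its columns are orthonormal and the first $k$ span the range of $C_i$. For every frame, $W^\top K_i^*W\in\mathcal G'$. Indeed, extend $W$ by $k$ columns so that its span contains the leading eigenspace of $K_i^*$. Compression to this span keeps the $k$ leading eigenpairs, and its other eigenvalues lie in $[0,\lambda_{k+1}]$. The compression thus belongs to $\mathcal G$. By (9), every $M$ in the ball of Lemma A.2 satisfies

$$\langle A,W^\top X_iMX_i^\top W\rangle\ge0\qquad\text{for all }i,\text{ all frames }W,\text{ and all }A\in\mathcal A.\tag{10}$$

**The algorithm.** Run the ellipsoid method [8] on $M$. If $I\preceq M\preceq\rho I$ fails, cut with that constraint. If all losses are below $\Phi_k+\eta$, stop.

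Otherwise some $K=X_iMX_i^\top$ has a prediction $Q$ with $\delta(Q,C_i)\ge\Phi_k+\eta$. Take a frame whose span contains the range of $Q$. Then $W^\top KW/\lambda_1(K)\in\mathcal B$. Also $\lambda_1(K)\ge1$, because $M\succeq I$ and $X_i$ is a nonzero integer matrix. By (9), some $A\in\mathcal A$ violates (10) by at least $\nu$. This is our cut.

We may decrease $\eta$ so that $\Phi_k+\eta$ is rational. Computing a loss, $Q$ and $W$ requires $O(k)$ algebraic extensions of degree at most $n$, which takes polynomial time for fixed $k$. The slack $\nu$ allows the cut to be rounded to polynomially many bits. No cut removes any point of the ball, so the method stops after $\mathrm{poly}(d,\log\rho)$ steps. Its iterates have $\mathrm{poly}(n,d,b)$ bits, independently of $m$. □

## A.3. Forcing a mixture

All our lower bounds come from the next theorem.

**Theorem A.3.** *Fix $\eta>0$ and matrices $K_1,\dots,K_J\succeq0$ of size $n_0>k$ whose mean $\Sigma$ has $\lambda_k(\Sigma)>\lambda_{k+1}(\Sigma)$. For some constant $n$, it is NP-hard to distinguish the following cases, given rational $n\times d$ datasets that all have target $C_0$.*

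- *Yes: there are $M\succeq0$ and a division of the datasets into $J$ equal groups such that $\|X_iMX_i^\top-K_j\oplus0\|_2\le\eta$ for every $i$ in group $j$.*
- *No: $R(M)\ge\ell(\Sigma,C_0)-\eta$ for every $M\succeq0$.*

We reduce from Smooth Label Cover. An instance is a regular graph with vertex set $V$, with maps $\pi_{ev}:[L]\to[L']$ for each edge $e$ and each endpoint $v$. A labeling $a:V\to[L]$ satisfies $e=\{v,w\}$ if $\pi_{ev}(a(v))=\pi_{ew}(a(w))$.

**Theorem A.4** ([9], as stated in [5, Theorem 2.1]). *For all $\zeta,\xi>0$ there are constants $L,L'$, and a constant $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have three properties.*

1. *Every fiber of every $\pi_{ev}$ has at most $t$ elements.*
2. *For each $v$ and labels $a\ne a'$, at most a $\xi$ fraction of the edges $e$ at $v$ have $\pi_{ev}(a)=\pi_{ev}(a')$.*
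3. *For every $\alpha$, any $\alpha$ fraction of the vertices spans at least an $\alpha^2/2$ fraction of the edges.*

### A.3.1 Construction

After scaling and a small perturbation, we may assume that each $K_j$ has the form $TT^\top$ with $T$ square, rational and $\|T\|_2\le1$. This is allowed because the loss is continuous at $\Sigma$.

Let $\alpha$ be small, with $1/\alpha$ an integer. Constants in $O(\cdot)$ depend only on $k,n_0,\Sigma$. Choose, in this order,

$$\beta=\alpha^2,\qquad\zeta=\alpha^2\beta^4/4,\qquad t=t(\zeta),\qquad\xi=\zeta/t^4 .$$

Let $\tau_0\ge8kt^2/\beta^2$ be a perfect square. The *scales* are the numbers $\tau_0\alpha^{-6j}$ for $0\le j<1/\alpha$. Let $r$ be an integer that is at least $L/\alpha^3$ and at least $\tau/\alpha^2$ for every scale $\tau$.

Following [5, 9], let $\Psi$ be the rational orthogonal projector onto the space of vectors $x\in\mathbb R^{V\times[L]}$ with

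$$\sum_{a\in\pi_{ev}^{-1}(l)}x_{v,a}=\sum_{a\in\pi_{ew}^{-1}(l)}x_{w,a}\qquad\text{for all edges }e=\{v,w\}\text{ and all }l\in[L'].\tag{11}$$

Let $\Psi_v$ consist of the $L$ rows of $\Psi$ that belong to $v$.

Draw a vertex $v$ and a scale $\tau$ uniformly. Independently for each label $a$, draw $T_a$ uniformly from the $J$ factors, and draw $\Xi_a$ uniformly from $\{\pm1\}^{n_0\times r}$. Form

$$S=[T_1\Xi_1,\dots,T_L\Xi_L],\qquad A=\begin{bmatrix}S\\ \sqrt\tau\,I_{Lr}\end{bmatrix},\qquad X=A(\Psi_v\otimes I_r).$$

We call the span of the first $n_0$ coordinates of $\mathbb R^{n_0+Lr}$ the *signal space*. The other rows are decoys, which attract any dominant direction of the metric.

The training set has one dataset for each outcome in which $\|\Xi_a\Xi_a^\top/r-I\|\le\alpha$ for all $a$. There are constantly many outcomes per vertex. Since $\mathbb E\|\Xi_a\Xi_a^\top/r-I\|^2\le n_0^2/r$, only an $O(\alpha)$ fraction of the outcomes is discarded.

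### A.3.2 The Yes case

Let $x$ be the indicator vector of a satisfying labeling. It obeys (11). Take $M=xx^\top\otimes I_r/r$, and let $a$ be the label of $v$.

The signal block of $XMX^\top$ is $T_a\Xi_a\Xi_a^\top T_a^\top/r$, which is within $\alpha$ of $T_aT_a^\top$. The decoy block has spectral norm $\tau/r\le\alpha^2$. By positive semidefiniteness, the off-diagonal block has spectral norm $O(\alpha)$. The discarding rule does not involve the $T_a$, so each of the $J$ factors occurs equally often.

### A.3.3 The No case: few vertices have a dominant label

Fix any $M\succeq0$ and let $U=(\Psi\otimes I_r)M^{1/2}$. Its $r\times d$ blocks $U_{v,a}$ obey (11). If $U_v$ stacks the blocks of $v$, then $XMX^\top=AU_vU_v^\top A^\top$. Take a singular value decomposition $U_v=\sum_j\sigma_jf_jg_j^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$, and put

$$\rho_j=\sigma_j^2\Big/\sum_{l\ge j}\sigma_l^2,\qquad\text{with }0/0=1 .$$

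Fix a scale $\tau$. Let $p\in\{0,\dots,k\}$ be the largest integer such that $\tau\rho_j>\alpha^2$ for all $j\le p$. Define the remainder $F_v=\sum_{j>p}\sigma_jf_jg_j^\top$, with blocks $F_{v,a}$. If $p<k$, then

$$F_v\ne0\qquad\text{and}\qquad\tau\|F_v\|_2^2\le\alpha^2\|F_v\|^2.\tag{12}$$

Call $v$ *heavy* if $p<k$ and $\|F_{v,a}\|\ge4\beta\|F_v\|$ for some $a$.

**Claim.** *At each scale, less than an $\alpha$ fraction of the vertices is heavy.*

*Proof.* Suppose otherwise. At a heavy vertex, call a label *listed* if $\|F_{v,a}\|\ge\beta\|F_v\|$, and *visible* if $\|F_{v,a}\|\ge\beta\|F_v\|/t$. At most $\beta^{-2}$ labels are listed, and at most $t^2\beta^{-2}$ are visible.

By property 2, two visible labels collide on at most a fraction $\xi t^4/(2\beta^4)=\alpha^2/8$ of the edges at that vertex. By property 3, at least an $\alpha^2/4$ fraction of all edges therefore join two heavy vertices and have no such collision at either end.

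Take such an edge $e=\{v,w\}$, with $\|F_v\|\ge\|F_w\|$. Let $a^*$ witness that $v$ is heavy, let $l=\pi_{ev}(a^*)$, and put

$$D=\sum_{a\in\pi_{ev}^{-1}(l)}F_{v,a}-\sum_{a\in\pi_{ew}^{-1}(l)}F_{w,a}.$$

Let $G$ project onto the span of the right singular vectors removed at $v$ and at $w$. Then $F_v(I-G)=U_v(I-G)$, and likewise at $w$. So (11) gives $D(I-G)=0$, and $D$ has rank at most $2k$. By (12),

$$\|D\|\le\sqrt{2k}\,\|D\|_2\le\sqrt{2k}\cdot2t\,\|F_v\|/\sqrt{\tau_0}\le\beta\|F_v\|.$$

In the first sum only $a^*$ is visible, so that sum has norm at least $3\beta\|F_v\|$. The second sum thus has norm at least $2\beta\|F_v\|\ge2\beta\|F_w\|$. Its invisible terms contribute at most $\beta\|F_w\|$, and it has at most one visible term. Hence it contains a listed label.

Give each heavy vertex a random listed label. Each edge considered above is then satisfied with probability at least $\beta^4$. Some labeling therefore satisfies at least a fraction $\alpha^2\beta^4/4=\zeta$ of the edges, a contradiction. □

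### A.3.4 The No case: the other vertices have large loss

We may analyze the distribution before discarding, at a cost of $O(\alpha)$ in the risk. For each $v$, at most one scale has $\alpha^2<\tau\rho_k<\alpha^{-3}$. So with probability at least $1-2\alpha$, the pair $(v,\tau)$ avoids this range and $v$ is not heavy. Fix such a pair, and write $F=F_v$ and $K=XMX^\top$.

Given the $T_a$, the columns $s_i$ of $S$ are independent and centered, with $\|s_i\|^2\le n_0$. Thus $\mathbb E\|SB\|^2\le n_0\|B\|^2$ for every fixed $B$. By Markov's inequality, with probability $1-O(\alpha)$,

$$\sum_{j\le k}\|Sf_j\|^2\le1/\alpha\qquad\text{and}\qquad\|SF\|^2\le\|F\|^2/\alpha.\tag{13}$$

Let $\Pi$ project onto the span of $Af_1,\dots,Af_p$. Since $A^\top A\succeq\tau I$, it has rank $p$. By (13), every unit vector $y$ in the signal space satisfies

$$\|\Pi y\|\le(\alpha\tau)^{-1/2}\le\alpha .$$

Put $y'=(I-\Pi)y$ and $K'=AFF^\top A^\top$. The matrix $K-K'$ is positive semidefinite, and its range lies in that of $\Pi$. Hence

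$$K\succeq K'\qquad\text{and}\qquad Ky'=K'y'.\tag{14}$$

• Suppose that $p=k$ and $\sigma_k=0$. Then $K'=0$, so $\Pi$ is a prediction of $K$. The loss is at least $k-O(\alpha)$.

• Suppose that $p=k$ and $\sigma_k>0$. Then $\tau\rho_k\ge\alpha^{-3}$, so $\|F\|^2\le\alpha^3\tau\sigma_k^2$. By (13), $\|SF\|\le\alpha\sqrt\tau\sigma_k$, and hence $\|AF\|_2\le2\sqrt\tau\sigma_k$. Also $\lambda_k(K)\ge\tau\sigma_k^2$. For any prediction $Q$, (14) gives

$$\tau\sigma_k^2\|Qy'\|^2\le y'^\top Ky'=\|F^\top A^\top y'\|^2\le\big(\|SF\|+\alpha\|AF\|_2\big)^2\le9\alpha^2\tau\sigma_k^2 .$$

So $\|Qy\|\le4\alpha$ for every unit signal vector $y$. The loss is again at least $k-O(\alpha)$.

• Suppose that $p<k$. Rescale so that $\|F\|=1$. Let $N=FF^\top$ and $w_a=\|F_{v,a}\|^2$. The $w_a$ sum to $1$, and each is below $16\beta^2$ because $v$ is not heavy. Given the $T_a$, the matrix $SNS^\top$ has mean $\sum_aw_aT_aT_a^\top$. Its deviation from this mean is

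$$\sum_iN_{ii}\big(s_is_i^\top-\mathbb E[s_is_i^\top\mid T]\big)+\sum_{i<j}N_{ij}\big(s_is_j^\top+s_js_i^\top\big).$$

These terms are pairwise orthogonal in $L^2$. By (12), $\|N\|^2\le\|N\|_2\le\alpha^2/\tau$. Therefore

$$\mathbb E\|SNS^\top-\Sigma\|^2\le2n_0^2\|N\|^2+n_0\sum_aw_a^2=O(\alpha^3).$$

With probability $1-O(\alpha)$, the signal block of $K'$ is thus within $\alpha$ of $\Sigma$. Its decoy block $\tau N$ has spectral norm at most $\alpha^2$. It follows that $\|K'-\Sigma\oplus0\|_2=O(\alpha)$. By (14), $\lambda_k(K)\ge\lambda_k(\Sigma)-O(\alpha)$.

Let $y$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda\le\lambda_{k+1}(\Sigma)$. By (14), $\|(K-\lambda I)y'\|=O(\alpha)$. A prediction $Q$ commutes with $K$. On its range, the eigenvalues of $K-\lambda I$ are at least $\lambda_k(\Sigma)-\lambda_{k+1}(\Sigma)-O(\alpha)$. Hence $\|Qy\|=O(\alpha)$.

Let $P$ be the prediction of $\Sigma\oplus0$. The vectors $y$ just considered span the complement of its range in the signal space. So $\|QC_0\|\le\|PC_0\|+O(\alpha)$, which gives $\delta(Q,C_0)\ge\ell(\Sigma,C_0)-O(\alpha)$.

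The three cases together yield $R(M)\ge\ell(\Sigma,C_0)-O(\alpha)$. Taking $\alpha$ small proves Theorem A.3. □

### A.3.5 Turning the target into a partition

Take a normalized Sylvester–Hadamard matrix whose order is a power of $4$ and at least $n$. The direct sum of $k$ copies of it is rational and orthogonal. For $k\ge2$, let $E$ consist of the constant column of each block, followed by $n-k$ other columns. For $k=1$, take $n$ columns and put a nonconstant one first.

Then $EC_0E^\top$ is the target of a partition into equal clusters. We replace each $X_i$ by $EX_i$. By the remark opening the appendix, this preserves the eigengaps and losses that we use in the Yes case, and it preserves the No bound.

## A.4. Proof of Theorem 3.1(b)

By continuity, there are $\varepsilon'<\varepsilon$ and $\gamma'>\gamma$ with $\Phi_k(\varepsilon',\gamma')>\Phi_k(\varepsilon,\gamma)-\eta/2$. So some convex combination $\Sigma=\sum_{j=1}^Jw_jG_j$ of $(\varepsilon',\gamma')$-good matrices, with $w_j>0$, has a prediction $Q$ with $\delta(Q,C_0)>\Phi_k(\varepsilon,\gamma)-\eta/2$.

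Put $K_j=Jw_j(G_j+sQ)$ for a small $s>0$. The mean of these matrices is $\Sigma+sQ$, whose only prediction is $Q$. For small $s$, every positive semidefinite matrix close enough to $K_j\oplus0$ in spectral norm is $(\varepsilon,\gamma)$-good. The required closeness does not depend on the dimension. Apply Theorem A.3 with sufficiently small accuracy parameter. □

## A.5. Proof of Theorem 3.2

Lemma A.1 gives $h(K/\gamma,C_0)\le(1+1/\gamma)\varepsilon$ for $K\in\mathcal G$. By convexity this extends to $\operatorname{conv}\mathcal G$. Since $\ell$ is scale invariant and $\ell\le h$, the upper bound follows.

For the lower bound let $j=\min\{k,\lfloor\varepsilon/\gamma\rfloor\}$. Take (3) with $\gamma$ in place of $\varepsilon$. Form the direct sum of $I_{k-j}$ with $j$ copies of $K_+$, and do the same with $K_-$. After reordering and padding, both sums lie in $\mathcal G$. Their mean has a prediction orthogonal to all $j$ copies of $e_1$, so its loss is at least $j$.

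We turn to the expansion. Let $\Sigma\in\operatorname{conv}\mathcal G$, and let $\bar P\in\mathcal F$ be the corresponding average of the predictions of its components. Then $\delta(\bar P,C_0)\le\varepsilon$. Averaging (7) gives, for all $Z_1,Z_2\in\mathcal L$,

$$\langle\Sigma,Z_1-Z_2\rangle\ge\gamma\,\delta(\bar P,Z_2)-\delta(\bar P,Z_1)=\langle\bar P,Z_1-\gamma Z_2\rangle-(1-\gamma)k.\tag{15}$$

Let $Q$ be a prediction of $\Sigma$, and use the notation of A.1 with $C=C_0$. We already know that $\sum_j\sin^2\theta_j=O(\varepsilon)$. Define small angles $\varphi_j$ by $\tan2\varphi_j=\frac{1-\gamma}{1+\gamma}\tan2\theta_j$. Take $Z_1=Z(\varphi)$ and $Z_2=Z(-\varphi)$. By (8), the left side of (15) is zero.

In the basis $q_j,u_j$, the $j$-th block of $Z_1-\gamma Z_2$ is

$$\frac{1-\gamma}2I+\frac12\begin{pmatrix}(1-\gamma)\cos2\varphi_j&(1+\gamma)\sin2\varphi_j\\(1+\gamma)\sin2\varphi_j&-(1-\gamma)\cos2\varphi_j\end{pmatrix}.$$

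Its leading eigenvector is $c_j$. Its eigenvalues are $1-\gamma+\beta_j$ and $-\beta_j$, where $\beta_j\ge0$ solves $\beta_j(1-\gamma+\beta_j)=\gamma\sin^22\varphi_j$. Consequently

$$\beta_j=\frac{1-\gamma}\kappa\sin^2\theta_j\,(1+O(\varepsilon)).$$

Both $\sum_j(1-c_j^\top\bar Pc_j)$ and $\langle\bar P,I-C_0\rangle$ are at most $\varepsilon$. So (15) yields $\sum_j\beta_j\le(1-\gamma+2\max_j\beta_j)\,\varepsilon$. This proves $\delta(Q,C_0)\le\kappa\varepsilon+O(\varepsilon^2)$.

Conversely, the map $K\mapsto I_{k-1}\oplus K\oplus0$ shows that $\Phi_k\ge\Phi_1$. From (6),

$$\psi(\theta)=\min_{0\le\varphi\le\theta}\big[(\theta-\varphi)^2+\omega\varphi^2\big]+O(\theta^4)=\theta^2/\kappa+O(\theta^4).$$

Theorem 4.1, proved independently below, now gives $\Phi_1=\kappa\varepsilon+O(\varepsilon^2)$. □

## A.6. Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3(a).* Scale any metric $M^*$ of margin $\gamma$ so that $\max_i\lambda_1(X_iM^*X_i^\top)=1/\gamma$. All its eigengaps are then at least $1$. By Lemma A.1, its average surrogate loss is at most $(1+1/\gamma)R(M^*)$.

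We may assume that $M^*$ is supported on the span of the data rows. We have $\langle M^*,\sum_iX_i^\top X_i\rangle\le\sum_in_i/\gamma$. The nonzero eigenvalues of the integer matrix $\sum_iX_i^\top X_i$ are at least $2^{-\mathrm{poly}}$, where poly denotes a polynomial in the input size. So $M^*\preceq\rho I$ with $\rho=2^{\mathrm{poly}}/\gamma$.

Minimize the jointly convex average objective over $0\preceq M\preceq\rho I$ and $P_1,\dots,P_m\in\mathcal F$, to accuracy $\eta$ [8]. The inequality $\ell\le h$ concludes the proof. □

*Proof of Theorem 3.3(b).* Choose $\gamma'\in(\gamma,1)$ and a rational $p>\gamma'/(1+\gamma')$, with $p$ as close to $\gamma/(1+\gamma)$ as needed. Take a list in which a fraction $1-p$ of the matrices equal $I_k\oplus(1-\gamma')I_k$ and the others equal $0_k\oplus I_k$. Its mean has a positive eigengap and loss $k$.

Apply Theorem A.3 with a small accuracy parameter $\eta'$. In the Yes case $R_\gamma\le kp+O(\eta')$. In the No case $R\ge k-\eta'$.

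Now add copies of the dataset $[I_k,0]^\top$ on $k$ new features. The identity metric on these features gives loss $0$, and both the eigengap and the largest eigenvalue equal $1$. By replication, let the original datasets form a rational fraction slightly below $\varepsilon/(kp)$ of the total. For small $\eta'$, the two cases become $R_\gamma\le\varepsilon$ and $R\ge(1+1/\gamma)\varepsilon-\eta$. □

*Proof of Corollary 3.4.* By A.2, the output belongs to a set of $2^{\mathrm{poly}(n,d,b)}$ matrices that does not depend on the sample. A fixed matrix that fails on more than a $\xi$ fraction of the distribution passes $m$ samples with probability at most $e^{-\xi m}$. A union bound, as in [4], gives the first claim.

For the second, run the learner on the uniform distribution over an instance of Theorem 3.1(b) with accuracy $\eta/2$, and evaluate the risk of its output. This decides the instance with one-sided error. □

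## A.7. Proof of Theorem 4.1

**The function $\psi$.** Consider the region $\Omega=\{(a,b):a,b\ge0,\ a^2+b^2+\omega a^2b^2\le1\}$. Its outer boundary consists of the points $\varrho(\varphi)(\sin\varphi,\cos\varphi)$, where

$$\varrho(\varphi)^2=\frac2{1+\sqrt{1+\omega\sin^22\varphi}} .$$

The function $\varrho$ is symmetric about $\pi/4$ and strictly decreasing on $[0,\pi/4]$. So $\varrho(\varphi)\cos(\theta-\varphi)$ is maximized at some $\varphi\in[0,\theta]$, and

$$1-\psi(\theta)=\max_{(a,b)\in\Omega}(a\sin\theta+b\cos\theta)^2.\tag{16}$$

For $\theta>0$, shrinking $\theta$ and $\varphi$ by a common factor strictly increases $\varrho(\varphi)\cos(\theta-\varphi)$. Hence $\psi$ is strictly increasing. It is clearly continuous in $(\theta,\gamma)$, and $\psi(0)=0$.

On the outer boundary, $z=ab$ ranges over $[0,(1-\gamma)/2]$. At $\theta=\pi/4$ the objective in (16) equals $(1+2z-\omega z^2)/2$. It is maximized at $z=\min\{1/\omega,(1-\gamma)/2\}$. The maximum is $1-\gamma$ if $\gamma\le1/3$, and $\kappa/2$ otherwise. Thus $\psi(\pi/4)=\varepsilon^*$.

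**A linear test.** Let $c=e_1$, and let $g\perp c$ be a unit vector in $\mathbb R^3$. For $0<\theta\le\pi/4$ put

$$q=\cos\theta\,c+\sin\theta\,g,\qquad u=\sin\theta\,c-\cos\theta\,g .$$

Fix a unit vector $v$. Let $N=I-vv^\top$, $a=u^\top v$ and $b=q^\top v$, so that $c^\top v=a\sin\theta+b\cos\theta$. The positive semidefinite matrices with leading eigenpair $(1,v)$ and eigengap at least $\gamma$ are exactly

$$K=vv^\top+\tfrac{1-\gamma}2(N-H),\qquad H=H^\top=NHN,\quad\|H\|_2\le1 .$$

Over these matrices,

$$\min u^\top Kq=\tfrac{1+\gamma}2\,ab-\tfrac{1-\gamma}2\sqrt{(1-a^2)(1-b^2)}.\tag{17}$$

This follows from the Cauchy–Schwarz inequality, with equality for a reflection that aligns $Nq$ with $Nu$. For $ab\ge0$, the value (17) is nonpositive exactly when $(|a|,|b|)\in\Omega$, and it is zero on the outer boundary.

**Upper bound.** Suppose that $\varepsilon<\psi(\theta)$, and let $K\in\mathcal G$ have leading eigenvector $v$. Then $(c^\top v)^2>1-\psi(\theta)\ge\cos^2\theta$, which rules out $ab\le0$. By (16), $(|a|,|b|)\notin\Omega$. So $u^\top Kq>0$. By linearity, $u^\top\Sigma q>0$ for every $\Sigma\in\operatorname{conv}\mathcal G$ and every $g$.

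Let $y(s)=\cos s\,c+\sin s\,g$. For a suitable $g$, any given leading eigenvector of $\Sigma$ equals $\pm y(\varphi)$ with $0\le\varphi\le\pi/2$. Then $y(s)^\top\Sigma y(s)=\mu_0+\mu_1\cos2(s-\varphi)$ with $\mu_1\ge0$. Its derivative at $s=\theta$ is $-2u^\top\Sigma q<0$. Hence $\sin2(\theta-\varphi)>0$, which forces $\varphi<\theta$. Therefore $\Phi_1\le\sin^2\theta$. For $\varepsilon<\varepsilon^*$, let $\theta$ decrease to $\psi^{-1}(\varepsilon)$.

**Lower bound.** Suppose that $\varepsilon\ge\psi(\theta)$. Take $g=e_2$, a maximizer $(a,b)$ of (16), and $v=au+bq+\sqrt{1-a^2-b^2}\,e_3$. By (17), some $K\in\mathcal G$ has $u^\top Kq=0$.

Average $K$ with its conjugate by the reflection $e_3\mapsto-e_3$. The result lies in $\operatorname{conv}\mathcal G$ and is diagonal in the basis $q,u,e_3$. One of these three vectors is a leading eigenvector. Their losses are $\sin^2\theta$, $\cos^2\theta$ and $1$, so $\Phi_1\ge\sin^2\theta$.

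If $\varepsilon\ge\varepsilon^*$, take $\theta=\pi/4$. Then $u^\top Kq=0$ means $c^\top Kc=g^\top Kg$. This time average $K$ with its conjugate by $c\mapsto-c$. The result leaves $c^\perp$ invariant and has a leading eigenvector there. Hence $\Phi_1=1$. □

## A.8. Proof of Corollary 4.2

Let $c=y/\sqrt n$, and let $w$ be a unit leading eigenvector with $w^\top c\ge0$. If a fraction $e$ of the coordinates has $w_jy_j\le0$, then Cauchy–Schwarz gives $w^\top c\le\sqrt{1-e}$. So the error is at most the loss. The first claim follows from Theorems 3.1(a) and 4.1.

For $\varepsilon>\varepsilon^*$, we have $\Phi_1=1$ in a neighborhood of $(\varepsilon,\gamma)$. Section A.4 gives hard instances with target $e_1e_1^\top$, and with risk at least $1-\eta'$ in the No case. We convert them to partitions by a different matrix $E$.

Let $N$ be a large power of $4$. Consider independent uniform signs $y$ and $x_{j,l}$, for $2\le j\le n$ and $1\le l\le N$. Add an unused sign if needed, so that the number $n'$ of outcomes is a power of $4$. Put $z_j=N^{-1/2}\sum_lx_{j,l}$. Let $E$ have one row $(y,z_2,\dots,z_n)/\sqrt{n'}$ for each outcome. It is rational, its columns are orthonormal, and $Ee_1$ encodes the balanced labeling $y$. Yes instances remain good.

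In the No case, fix any metric. Each original dataset has a unit leading eigenvector $w$ such that, over all datasets, $w_1^2$ averages to at most $\eta'$. The leading eigenvector $Ew$ assigns the signs of $yw_1+Z$, where $Z=\sum_{j\ge2}w_jz_j$.

When $|Z|>|w_1|$, this sign does not depend on $y$, so exactly half of these points are mislabeled under either naming. By the Berry–Esseen theorem, $\Pr(|Z|\le|w_1|)=O(|w_1|+N^{-1/2})$. The average error is therefore at least $1/2-O(\sqrt{\eta'}+N^{-1/2})$. Taking $\eta'$ small and $N$ large completes the proof. □
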